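# A two-thirds power law for local clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai and Mckenzie recover a cluster from seed vertices when the clusters are nearly regular expanders with spectral parameter $\epsilon_1=o(1)$ and every vertex has out-degree at most $\epsilon_2=o(1)$ times its in-degree. We determine how large $\epsilon_2$ can be, for clusters of linear size, a target of known size and a bounded number of random seeds. The threshold is $\epsilon_2=1-\epsilon_1^{2/3}+O(\epsilon_1)$. Below it, a polynomial-time algorithm recovers the cluster exactly. Above it, the optimal worst-case mean squared error is asymptotic to $\min\{1/4,\epsilon_1^2/(1-\epsilon_2)^2\}$ as $\epsilon_1\to0$. When $\epsilon_1\le1/8$ and $\epsilon_2\ge1-\epsilon_1^{2/3}/2$, we construct weighted graphs on which $n^c$ random seeds leave a constant error, for some $c>0$. In that range, approximating a unique planted bisection without seeds is intractable unless NP = RP.

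## 1 Introduction

A local clustering algorithm receives a graph and a few seed vertices, and must find the cluster from which the seeds came. Two things govern the difficulty of this task: how well each cluster is connected internally, and how strongly each vertex prefers its own cluster. Lai and Mckenzie [1] measure the first by a spectral parameter $\epsilon_1$, and the second by a bound $\epsilon_2$ on the ratio of out-degree to in-degree. When both tend to zero, their algorithm `CP+RWT` recovers all but a vanishing fraction of the smallest cluster.

A vertex prefers its own cluster as soon as the *margin* $\mu:=1-\epsilon_2$ is positive. We ask how small the margin can be. We take $\epsilon_1,\epsilon_2\in(0,1)$ to be constants, all clusters to have linear size, and the size of the target $C$ to be known. Seeds are independent uniform samples from $C$. The *error* of an estimate $b\in\mathbb R^n$ is $\|b-\mathbf 1_C\|^2/n$, which equals $|\Omega\triangle C|/n$ when $b=\mathbf 1_\Omega$. Writing $\kappa:=\epsilon_1^2/\mu^2$, we prove the following.

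1. *If $\mu\ge\epsilon_1^{2/3}+6\epsilon_1$*, then a graph has only $O(1)$ possible clusters, and $O(1)$ seeds give exact recovery in polynomial time, with probability as close to one as desired.
2. *If $\mu\le\epsilon_1^{2/3}-\epsilon_1$*, then no method with $O(1)$ seeds has worst-case expected error below $\min\{1/4,(1-\mu)^2\kappa\}$. Our algorithm comes arbitrarily close to $\min\{1/4,\kappa\}$.
3. *If $\mu\le\epsilon_1^{2/3}/2$ and $\epsilon_1\le1/8$*, then a weighted graph can have $2^{n^c}$ possible clusters, and $n^c$ seeds do not suffice. Deciding whether there is a bisection into two clusters is NP-hard.

In particular, when $\epsilon_1=o(1)$, any constant $\epsilon_2<1$ permits exact recovery in this setting.

The exponent comes from two competing constraints. Informally, suppose that the graph leaves the membership of a fraction $\theta$ of the vertices in doubt. Expansion forces $\theta\lesssim\epsilon_1^2/\mu^2$. On the other hand, a vertex can change cluster only if enough of its neighbors do, which forces $\theta=0$ or $\theta\gtrsim\mu$. Doubt is therefore possible only when $\mu^3\lesssim\epsilon_1^2$.

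The model is specified in §2. In §3 we make the two constraints precise and use them to list approximate clusters. These are corrected in §4, and §5 assembles the recovery guarantee. The lower bounds are in §6, and §7 discusses earlier work. Two longer proofs are deferred to appendices.

## 2 Preliminaries

### 2.1 Graph Notation and Definitions

Graphs are undirected and loopless, with vertex set $V=[n]$, non-negative edge weights, adjacency matrix $A$ and degrees $d_i$. Given a partition of $V$, the matrix $A^{\rm in}$ retains the edges inside the parts. Its row sums are $d_i^{\rm in}$, and $d_i^{\rm out}=d_i-d_i^{\rm in}$.

We write $\circ$ for the entrywise product and $D_v$ for the diagonal matrix with diagonal $v$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The map $\operatorname{clip}$ truncates each coordinate to $[0,1]$. A *bisection* has two parts of equal size.

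### 2.2 The Data Model

Fix $\alpha\in(0,1/2]$, $\epsilon_1,\epsilon_2\in(0,1)$ and a sequence $\epsilon_3=o(1)$. Throughout, $n$ is sufficiently large, and implied constants may depend on the fixed parameters.

**Assumptions.** A partition $V=C_1\cup\dots\cup C_k$ is *admissible* if:

- **(A1)** $|C_a|\ge\alpha n$ for all $a$.
- **(A2)** For each induced graph $G_{C_a}$, all normalized Laplacian eigenvalues but the smallest lie in $[1-\epsilon_1,1+\epsilon_1]$.
- **(A3)** $d_i^{\rm out}\le\epsilon_2d_i^{\rm in}$ for all $i$.
- **(A4)** For some $d>0$, we have $|d_i^{\rm in}-d|\le\epsilon_3d$ for all $i$.

These are the assumptions of [1], with constant $\epsilon_1,\epsilon_2$ and with linear sizes in place of $k=O(1)$. A *cluster* is a part of any admissible partition. One graph may have many admissible partitions.

Fix a small constant $0<\xi<\mu/2$, and call an admissible partition *normalized* if $1-\xi\le d_i^{\rm in}\le1$ for all $i$. Since $d_{\max}/3\le d\le2d_{\max}$, a geometric grid of $O(1)$ rescalings of $A$ suffices to normalize every admissible partition.

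For a normalized partition, put $B_{ij}=d_i^{\rm in}d_j^{\rm in}/\sum_{l\in C_a}d_l^{\rm in}$ when $i,j\in C_a$, and $B_{ij}=0$ across parts. Then (A1) and (A2) give
$$\|A^{\rm in}-B\|\le\epsilon_1,\qquad 0\le B_{ij}\le\Lambda/n,\qquad\Lambda:=2/\alpha.\tag{1}$$

## 3 The `ClusterList` Algorithm

Imagine choosing a normalized partition and one of its parts $C$ at random. Let $p_i$ be the probability that $i\in C$, and $M_{ij}$ the probability that $i,j\in C$. Let $W_{ij}$ be the probability that $i$ and $j$ share a part other than $C$. We retain some convex constraints on these quantities.

**Definition.** Write $q=\mathbf 1-p$ and $\Sigma=M-pp^\top$. The set $\mathcal K$ consists of the pairs $(p,M)$, with $M$ symmetric, for which there are symmetric $W,Z,Z'$ satisfying:

- **(R1)** $\Sigma\succeq0$, $\;M_{ii}=p_i$, $\;M_{ij}\le p_i$ and $0\le W_{ij}\le1-p_i-p_j+M_{ij}$.
- **(R2)** $\sum_jA_{ij}M_{ij}\ge(1-\xi)p_i$ and $\sum_jA_{ij}(q_i-W_{ij})\le\epsilon_2q_i$.
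- **(R3)** $(Ap)_i\le1$ and $(Aq)_i\le1+q_i$.
- **(R4)** The entries of $Z$ and $Z'$ lie in $[0,\Lambda/n]$, and
$$-\epsilon_1D_p\preceq A\circ M-Z\preceq\epsilon_1D_p,\qquad-\epsilon_1D_q\preceq A\circ W-Z'\preceq\epsilon_1D_q.$$

By a Schur complement, these are linear and semidefinite constraints. The set $\mathcal K$ is compact and convex, and $p\in[0,1]^n$ on it. It contains $(\mathbf 1_C,\mathbf 1_C\mathbf 1_C^\top)$ for each part $C$ of a normalized partition: take $W$ as described above, and let $Z,Z'$ be the restrictions of $B$ to $C$ and its complement.

The next theorem gives the two constraints from the introduction.

**Theorem 3.1.** *Let $(p,M)\in\mathcal K$ satisfy $\|\Sigma\|_F\le\gamma^3n$, where $\gamma>0$. Put $s_i=p_iq_i$, $S_1=\sum s_i$, $S_2=\sum s_i^2$, $\nu=\mu-\xi$ and $e=(\Lambda+3)\gamma n$. Then*
$$\nu S_2\le\epsilon_1\sqrt{S_1S_2}+2e,\tag{2}$$
$$(\nu-2\epsilon_1)S_1\le(1+15\sqrt\nu)S_2+2e.\tag{3}$$

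*Proof.* See Appendix A. ∎

Define $\rho_*=0$ if $\mu\ge\epsilon_1^{2/3}+6\epsilon_1$, and $\rho_*=\min\{1/4,\kappa\}$ otherwise.

**Corollary 3.2.** *Let $\rho>\rho_*$. For all sufficiently small constants $\xi,\delta>0$, every point of $\mathcal K$ with $\|\Sigma\|_F\le\delta n$ has $\operatorname{tr}\Sigma<(\rho-\delta)n$.*

*Proof.* Take $\gamma=\delta^{1/3}$, and note that $\operatorname{tr}\Sigma=S_1\le n/4$. By (2) and the AM–GM inequality,
$$S_1^2/n\le S_2\le(\epsilon_1/\nu)^2S_1+4e/\nu.\tag{4}$$
This bounds $S_1/n$ by a quantity that tends to $\kappa$ as $\xi,\delta\to0$.

When $\rho_*=0$, substitute (4) into (3). We obtain $S_1=O(\gamma n)$ for small $\xi$, provided that
$$\mu-2\epsilon_1>(1+15\sqrt\mu)\,\epsilon_1^2/\mu^2.$$
The left side increases with $\mu$ and the right side decreases. So it suffices to check $\mu=x^2(1+6x)$, where $x=\epsilon_1^{1/3}$. There the condition follows from
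$$(1+6x)^2(1+4x)>1+15x+45x^2\ge1+15x\sqrt{1+6x}.\qquad∎$$

Thus large variance must show up in a few directions, and we search along those directions.

> **Algorithm 1: `ClusterList`**
>
> **Input:** $A$, and $\rho,\xi,\delta$ as in Corollary 3.2.
>
> Grow a tree of vectors from the root $b=0$, to depth at most $\lceil8/\delta^3\rceil$. At a node $b$:
>
> (1) Minimize $\|Q\|_F$, where $Q=M-pb^\top-bp^\top+bb^\top$, over $(p,M)\in\mathcal K$ with $\operatorname{tr}Q\ge\rho n$. If this is infeasible, $b$ is a leaf.
>
> (2) For the minimizer $Q_*$, compute an orthonormal eigenbasis of $\hat Q=Q_*/\|Q_*\|_F$.
>
> (3) For each basis vector $v$ with eigenvalue above $\delta/2$, create the two children $\operatorname{clip}(b\pm\sqrt{\delta^3n/8}\,v)$.
>
> **Output:** all nodes of the tree.

**Theorem 3.3.** *`ClusterList` outputs $O(1)$ vectors in $[0,1]^n$. For every part $C$ of every normalized partition, one of them has error less than $\rho$.*

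*Proof.* We have $Q=\Sigma+(p-b)(p-b)^\top$, a sum of positive semidefinite matrices. If $\|Q\|_F\le\delta n$, then $\|\Sigma\|_F\le\delta n$ and $\|p-b\|^2\le\delta n$, so Corollary 3.2 gives $\operatorname{tr}Q<\rho n$. Hence $\|Q_*\|_F>\delta n$ whenever step (1) is feasible. The eigenvalues of $\hat Q$ lie in $[0,1]$, and at most $4/\delta^2$ of them exceed $\delta/2$. The tree therefore has bounded size.

Let $y=\mathbf 1_C-b$ and suppose that $\|y\|^2\ge\rho n$. Then $Q=yy^\top$ is feasible. As $Q_*$ is the point of least norm in a convex set, $\langle yy^\top,Q_*\rangle\ge\|Q_*\|_F^2$. Thus $y^\top\hat Qy>\delta n$.

Since $\|y\|^2\le n$, the eigenvalues at most $\delta/2$ contribute at most $\delta n/2$. So some $v$ in step (3) has $\langle y,v\rangle^2\ge\delta^3n/8$. One of its two children reduces the squared distance to $\mathbf 1_C$ by at least $\delta^3n/8$, because clipping cannot increase that distance. Following such children, we reach error less than $\rho$ within the allowed depth. ∎

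## 4 The `RampThresh` Algorithm

To remove a small error we use a softened majority vote. Assume $\mu>2\epsilon_1$ and fix $w$ with $\epsilon_1/2<w<\mu/4$.

> **Algorithm 2: `RampThresh`**
>
> **Input:** $A$ and $b\in[0,1]^n$.
>
> Repeat $O(\log n)$ times, for all $i$ simultaneously:
> $$b_i\leftarrow\operatorname{clip}\Big(\tfrac12+\tfrac1{2w}\big((Ab)_i/d_i-\tfrac12\big)\Big).$$
>
> **Output:** $\{i:b_i>1/2\}$.

**Theorem 4.1.** *Suppose $\mu>2\epsilon_1$. If $b$ has error at most $\rho_0:=(\mu/4-w)^2/(2\Lambda)^2$ for a cluster $C$, then `RampThresh` returns $C$.*

*Proof.* The algorithm is invariant under rescaling $A$. We may therefore assume that the partition is normalized, with $2w(1-\xi)>\epsilon_1$. By (A3), $d_i^{\rm in}/d_i\ge1/2+\mu/4$.

Let $u=|b-\mathbf 1_C|$ coordinatewise. For $i\in C$ we have $(Ab)_i\ge d_i^{\rm in}-(A^{\rm in}u)_i$. For $i\notin C$ we have $(Ab)_i\le d_i^{\rm out}+(A^{\rm in}u)_i$. So the next error vector satisfies
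$$u_i'\le\frac1{2w}\left(\frac{(A^{\rm in}u)_i}{1-\xi}-\Big(\frac\mu4-w\Big)\right)_+.$$
By (1), $(Bu)_i/(1-\xi)\le2\Lambda\sqrt{\rho_0}=\mu/4-w$. Hence
$$\|u'\|\le\frac{\|(A^{\rm in}-B)u\|}{2w(1-\xi)}\le\frac{\epsilon_1}{2w(1-\xi)}\|u\|.$$
After $O(\log n)$ steps, $\|u\|<1/2$. ∎

## 5 Using `ClusterList` for Local Clustering

**Theorem 5.1.** *For every $\eta>0$ there are a constant $r$ and a polynomial-time algorithm with the following guarantees, given $A$, $|C|$ and $r$ random seeds from a cluster $C$.*

1. *Its expected error is at most $\min\{1/4,\kappa\}+\eta$.*
2. *If $\mu\ge\epsilon_1^{2/3}+6\epsilon_1$, it returns $C$ with probability at least $1-\eta$.*

*In the second case one can also compute from $A$ alone, in polynomial time, a list of $O(1)$ sets that includes every cluster.*

*Proof.* Run `ClusterList` with $\rho=\rho_*+\eta'$ on each rescaling from §2.2, and merge the outputs. For each listed $b$,
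$$\|b-\mathbf 1_C\|^2=\|b\|^2+|C|-2|C|\cdot\operatorname{avg}_{i\in C}b_i.$$
Estimate the average from the seeds. By Hoeffding's inequality, $O(1)$ seeds estimate all the errors to within $\eta'$, with probability at least $1-\eta'$. The vector with the least estimate then has error at most $\rho_*+3\eta'$. Taking $\eta'\le\eta/4$ proves part 1.

If $\rho_*=0$, also take $3\eta'\le\rho_0$ and apply `RampThresh` to the selected vector. Applying it to every listed vector gives the last assertion. ∎

The cost is $O(1)$ semidefinite programs with $O(n^2)$ variables, $O(1)$ eigendecompositions and $O(\log n)$ matrix-vector products. As usual, we count each of these as a polynomial-time operation. The constants are large, and we make no claim of practicality.

## 6 Which Graphs Defeat Local Clustering?

Our examples consist of two cliques, joined so that many different sets can be exchanged between them.

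Let $Y$ be a set of size $N$, and let $J=\mathbf 1\mathbf 1^\top/N$. Fix constants $\mu'\in(\mu,1)$ and $\epsilon'<\epsilon_1$. Let $H$ be a symmetric non-negative matrix on $Y$ with $H\mathbf 1=(1-\mu')\mathbf 1$. The graph $G_H$ has two copies $Y_+,Y_-$ of $Y$ as its vertices. Its adjacency matrix is
$$A^0=\begin{pmatrix}J&H\\H&J\end{pmatrix}$$
with the diagonal deleted. For $I\subset Y$, put $C(I)=(I^c)_+\cup I_-$.

**Lemma 6.1.** *Suppose that $|I|=\theta N$ and*
$$H\mathbf 1_I=\theta\mathbf 1-\mu'\mathbf 1_I,\qquad\|E\|\le\epsilon',\quad\text{where }E=(H-J)_{I^c\times I}.\tag{5}$$
*For large $N$, the set $C(I)$ is one side of an admissible bisection of $G_H$, with $\epsilon_3=0$.*

*Proof.* The first identity in (5) and the row sums of $H$ give $E\mathbf 1=0$ and $E^\top\mathbf 1=0$. The submatrix of $A^0$ on $C(I)$ is
$$J+\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}.$$
Its row sums are $1$, and its other eigenvalues are at most $\epsilon'$ in absolute value. Deleting the diagonal subtracts $1/N$ from every eigenvalue. It leaves in-degree $1-1/N$ and out-degree $1-\mu'$. Exchanging $Y_+$ and $Y_-$ maps $C(I)$ to its complement, so the same holds there. ∎

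**Lemma 6.2.** *Let $\mathcal F$ be a family of sets of size $n/2$ whose pairwise symmetric differences have size at least $\Delta n$. Any estimator using $r$ random seeds has expected error at least $\frac\Delta2(1-2^r/|\mathcal F|)$ for some $C\in\mathcal F$.*

*Proof.* Choose $C$ uniformly from $\mathcal F$. Given the seed sequence, $C$ is uniform on the subfamily $\mathcal F'$ of sets that contain it. The best estimate is the conditional mean. Its expected error is half the expected error between two independent members of $\mathcal F'$, which is at least $\frac\Delta2(1-1/|\mathcal F'|)$. A seed sequence has probability $(2/n)^r|\mathcal F'|/|\mathcal F|$. Summing over at most $n^r$ sequences gives $\mathbb E[1/|\mathcal F'|]\le2^r/|\mathcal F|$. ∎

**Theorem 6.3.** *Suppose $\mu\le\epsilon_1^{2/3}-\epsilon_1$, and let $\rho<\min\{1/4,(1-\mu)^2\kappa\}$. For every $r$ there are arbitrarily large weighted graphs on which every estimator using $r$ random seeds has expected error above $\rho$ for some cluster of size $n/2$.*

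*Proof.* With $x=\epsilon_1^{1/3}$ we have $\mu\le x^2(1-x)<\min\{x,1/2\}$. Hence $\mu^3<\epsilon_1^2(1-\mu)$, which says that $\mu(1-\mu)<(1-\mu)^2\kappa$. We can therefore choose a rational $\theta\in(\mu,1/2]$ with
$$\rho<\theta(1-\theta)<(1-\mu)^2\kappa.$$
Choose $\mu'\in(\mu,\theta)$ so close to $\mu$ that $\beta=\mu'/(1-\mu')$ satisfies $\epsilon':=\beta\sqrt{\theta(1-\theta)}<\epsilon_1$.

Take a finite set $Y_1$ with a subset $S$ of density $\theta$, and define
$$g=\frac{\mathbf 1_S-\theta\mathbf 1}{\sqrt{\theta(1-\theta)}},\qquad H_1=\frac{\mathbf 1\mathbf 1^\top-\beta gg^\top}{|Y_1|}.$$
This matrix is non-negative because $\beta\le\theta/(1-\theta)\le1$. Its nonzero eigenvalues are $1$ and $-\beta$.

Let $Y=Y_1^m$, $H=(1-\mu')H_1^{\otimes m}$ and $I_t=\{y:y_t\in S\}$. Then $\mathbf 1_{I_t}-\theta\mathbf 1$ is an eigenvector of $H$ with eigenvalue $-\mu'$. This gives the identity in (5).

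On $S^c\times S$, every entry of $(1-\mu')H_1$ equals $1/|Y_1|$. So $E$ is the tensor product of a constant matrix of norm $\sqrt{\theta(1-\theta)}$ with $H_1^{\otimes(m-1)}-\mathbf 1\mathbf 1^\top/|Y_1|^{m-1}$, which has norm $\beta$. Thus (5) holds.

We obtain $m$ clusters $C(I_t)$ with pairwise symmetric differences of size $2\theta(1-\theta)n$. Apply Lemma 6.2 and let $m\to\infty$. ∎

This example has only logarithmically many clusters. At half the critical margin, an error-correcting code supplies far more.

**Theorem 6.4.** *Suppose $\epsilon_1\le1/8$ and $\mu\le\epsilon_1^{2/3}/2$. The following hold for weighted graphs, with a suitable $\epsilon_3=o(1)$.*

1. *For some $c>0$ there are arbitrarily large graphs with at least $2^{n^c}$ clusters of size $n/2$. On these graphs, every estimator using at most $n^c$ random seeds has expected error at least $\min\{1,\kappa\}/100$ for one of these clusters.*
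2. *It is NP-hard to distinguish graphs with an admissible bisection from graphs in which every bisection has a vertex with $d_i^{\rm out}\ge d_i^{\rm in}$.*
3. *Unless NP = RP, no polynomial-time algorithm, given only a graph with a unique admissible bisection, always finds a set $\Omega$ with $|\Omega\triangle C|\le\min\{1,\kappa\}n/400$ for one of its sides $C$.*

*Proof.* See Appendix B. ∎

When $2\epsilon_1<\mu\le\epsilon_1^{2/3}/2$, Theorems 4.1 and 6.4 both apply. A sufficiently good cut can then be corrected quickly, so the obstacle for a two-stage method such as `CP+RWT` lies in finding the initial cut.

## 7 Comparison with Existing Literature

The analysis in [1] treats the Laplacian as a small perturbation of the Laplacian of the disjoint clusters, as do its successors [2, 3, 4]. Theorem 5.1 allows nearly half of the weight at each vertex to cross, in an arbitrary pattern. On the other hand, `CP+RWT` is much faster, and its guarantee permits an arbitrary sufficiently large seed set. Our upper bounds use random seeds.

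Assumption (A3) is the analogue of *local stability* for Max-Cut. Bilu, Daniely, Linial and Saks [5] handle any fixed margin in dense instances, which they show have polynomially many locally stable cuts. Their theorem for expanding instances needs a stability ratio above $2$, corresponding to $\epsilon_2<1/2$. Balcan et al. [6] give polynomial bounds on the number of self-determined communities. In the arbitrary-cluster semirandom models of [7, 8], the crossing edges are generated at random. We know of no earlier appearance of the threshold $\epsilon_1^{2/3}$.

Several of our tools are borrowed. Comparing local and global correlation in a semidefinite relaxation is the method of [9]. Norm minimization was used for list decoding in [10, 11]. Bafna, Hsieh and Kothari [12] use expansion to show that large independent sets fall into few groups. The product graph in Theorem 6.3 is a weighted variant of the biased disjointness graph of [13].

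The algebraic ingredient of Theorem 6.4 is due to Mao [14], following work of Golowich [15]. Mao uses minors and the field trace to obtain large codes with expanding three-bit checks. We extend those checks to larger local views. We then combine them with a conflict graph in the style of [16] and with majority decoding in the style of [17].

Two questions remain. We prove NP-hardness and the polynomial seed bound only up to half the critical margin, and do not know whether they extend to the threshold. Nor do our lower bounds exclude recovery from $n/\operatorname{polylog}(n)$ random seeds.

## Appendix A: Proof of Theorem 3.1

For $u,v\in[0,1]^n$, define
$$K(u,v)=\sum_{i,j}A_{ij}\Sigma_{ij}u_iv_j,\qquad\|u\|_p^2=\sum_ip_iu_i^2,\qquad\|u\|_q^2=\sum_iq_iu_i^2.$$
Also put
$$R_{ij}=q_iq_j+\Sigma_{ij}-W_{ij},\qquad\omega_i=p_i\sum_jA_{ij}R_{ij}.$$
Both are non-negative by (R1). They account for edges between two different parts outside the target. Condition (R1) also gives
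$$\Sigma_{ij}\le\min\{p_iq_j,\;p_jq_i\}.\tag{6}$$

**Lemma A.1.** *For all $u,v\in[0,1]^n$,*
$$K(u,\mathbf 1)\ge\nu\langle u,s\rangle+\langle u,\omega\rangle,\tag{7}$$
$$K(u,v)\le\epsilon_1\|u\|_q\|v\|_q+e,\tag{8}$$
$$K(u,v)\le\epsilon_1\|u\|_p\|v\|_p+\langle u,\omega\rangle+e.\tag{9}$$

*Proof.* For (7), apply (R2) to the identity
$$\Sigma_{ij}=q_iM_{ij}-p_i(q_i-W_{ij})+p_iR_{ij}.$$

For (8), discard the pairs with $p_i<\gamma$ or $p_j<\gamma$. Since (R3) gives $d_i\le3$, these pairs contribute at most $3\gamma n$ by (6). On the remaining pairs,
$$\Sigma_{ij}\le\Sigma_{ij}+\frac{\Sigma_{ij}^2}{p_ip_j}=\frac{M_{ij}\Sigma_{ij}}{p_ip_j}.$$
Set $f_i=u_i/p_i$ and $g_i=v_i/p_i$ when $p_i\ge\gamma$, and set both to zero otherwise. The remaining pairs contribute at most $f^\top(A\circ M\circ\Sigma)g$.

By (R4) and the Schur product theorem, $(A\circ M-Z)\circ\Sigma$ lies between $\pm\epsilon_1D_{p\circ s}$. Therefore
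$$f^\top\big((A\circ M-Z)\circ\Sigma\big)g\le\epsilon_1\Big(\sum f_i^2p_is_i\Big)^{1/2}\Big(\sum g_i^2p_is_i\Big)^{1/2}\le\epsilon_1\|u\|_q\|v\|_q.$$
Finally,
$$f^\top(Z\circ\Sigma)g\le\frac{\Lambda}{n\gamma^2}\sum_{i,j}|\Sigma_{ij}|\le\frac{\Lambda\|\Sigma\|_F}{\gamma^2}\le\Lambda\gamma n.$$

For (9), discard instead the pairs with $q_i<\gamma$ or $q_j<\gamma$. On the rest we claim that
$$\Sigma_{ij}\le\frac{W_{ij}\Sigma_{ij}}{q_iq_j}+p_iR_{ij}.$$
The right side is affine in $W_{ij}\in[0,q_iq_j+\Sigma_{ij}]$, so it suffices to check the endpoints. At the upper endpoint it equals $\Sigma_{ij}+\Sigma_{ij}^2/(q_iq_j)$. At zero it exceeds $\Sigma_{ij}$ by $q_i(p_iq_j-\Sigma_{ij})$, which is non-negative by (6).

The terms $p_iR_{ij}$ contribute at most $\langle u,\omega\rangle$. The other terms are bounded as in (8), with $(q,W,Z')$ replacing $(p,M,Z)$. ∎

*Proof of (2).* Write $K(s,\mathbf 1)=K(s,p)+K(s,q)$. Apply (7) to the left side, and (8) and (9) respectively to the two terms on the right. The terms $\langle s,\omega\rangle$ cancel, leaving
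$$\nu S_2\le\epsilon_1\big(\|s\|_q\|p\|_q+\|s\|_p\|q\|_p\big)+2e.$$
Now use Cauchy–Schwarz, with $\|s\|_q^2+\|s\|_p^2=S_2$ and $\|p\|_q^2+\|q\|_p^2=S_1$. ∎

*Proof of (3).* Let $V_+=\{i:p_i\ge1/2\}$ and $V_-=V\setminus V_+$. Define
$$z_i=\min\{p_i,q_i\},\qquad o_i=\frac{z_i}{1-z_i}\in[0,1],\qquad f_i=\min\{o_i,\sqrt\nu\},\qquad u_i=f_i/o_i,$$
with $u_i=1$ if $o_i=0$. Then $z_i\le2s_i$ and $s_i=o_i/(1+o_i)^2$.

In (7), bound the pairs inside $V_+$ by (8) and those inside $V_-$ by (9). This gives
$$\nu\langle u,s\rangle\le2\epsilon_1S_1+2e+\sum_{i\in V_+,\,j\in V_-}A_{ij}\Sigma_{ij}(u_i+u_j).\tag{10}$$
In the last sum, $\Sigma_{ij}\le q_ip_j=p_iq_jo_io_j$. As $f_i$ is a non-decreasing function of $o_i$,
$$(u_i+u_j)o_io_j=f_io_j+f_jo_i\le f_io_i+f_jo_j.$$
By (R3), the sum in (10) is therefore at most
$$\sum_{i\in V_+}p_if_io_i(Aq)_i+\sum_{j\in V_-}q_jf_jo_j(Ap)_j\le\sum_iz_i(1+z_i)f_i.$$
Each summand satisfies
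$$z_i(1+z_i)f_i=s_i^2u_i(1+2o_i)(1+o_i)^2\le s_i^2u_i(1+11o_i)\le(1+11\sqrt\nu)s_i^2.$$
Lastly, $1-u_i\le o_i/\sqrt\nu\le4s_i/\sqrt\nu$, so $\nu S_1\le\nu\langle u,s\rangle+4\sqrt\nu S_2$. Combining these bounds with (10) proves (3). ∎

## Appendix B: Proof of Theorem 6.4

The hypotheses give $\mu\le1/8$ and $\kappa\ge8\mu$. Let $\theta=2^{-\ell}$ be the largest power of two with $\theta\le1/4$ and $\theta<\kappa/2$. Then
$$\theta\ge\tfrac14\min\{1,\kappa\}\ge2\mu,\qquad\mu\sqrt{2\theta}<\epsilon_1.$$
Put $h=2^\ell-1$. Choose a rational $\mu'\in(\mu,1.1\mu]$ and $0<\zeta\le\min\{\theta,1/16\}$ such that
$$\epsilon':=\mu'(1+h\zeta)\sqrt{2\theta}<\epsilon_1.$$

### B.1 A code with expanding local views

We use the following fact about the Garcia–Stichtenoth curves [18]. For a fixed prime power $l$ and each $j\ge1$, there is a curve over $\mathbb F_{l^2}$ of genus at most $l^j$, with a rational point $P_\infty$ and at least $(l-1)l^j$ other rational points. Generator matrices for its one-point evaluation codes can be computed in polynomial time [19].

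The next lemma adapts [14, §§3–4].

**Lemma B.1.** *For every $m$ one can construct, in time $2^{O(m)}$, a set $X$ and a family $\mathcal U$ of maps $U:\mathbb F_2^\ell\setminus\{0\}\to X$, called views, with these properties.*

1. *Fix distinct nonzero $z,z'$, and choose $U$ uniformly. Then $U(z)$ is uniform on $X$, and $U(z')$ is one step from $U(z)$ in a symmetric random walk $P$. The walk does not depend on $z,z'$, and has norm at most $\zeta$ on mean-zero functions.*
2. *Let $\mathcal C$ consist of those $c\in\mathbb F_2^X$ for which each view has a label $a_c(U)\in\mathbb F_2^\ell$ satisfying $c(U(z))=a_c(U)\cdot z$ for all $z\neq0$. Then $\dim\mathcal C\ge2^m$.*

*Proof.* Let $l$ be a power of two with $4/(l-1)\le\zeta$. Put $\mathbb F=\mathbb F_{l^2}$, and take the least $j\ge1$ with $l^j\ge m$. By Riemann–Roch, $L(2l^jP_\infty)$ has dimension $m'$ with $m\le m'=O(m)$.

Evaluating a basis at $(l-1)l^j$ other rational points gives vectors $v_i$ that span $\mathbb F^{m'}$. After a change of basis, they include the standard basis. Let $\mathcal M$ be the span of the matrices $v_iv_i^\top$, so that $|\mathcal M|=2^{O(m)}$.

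The values of a linear functional on the matrices $v_iv_i^\top$ are the evaluations of a function in $L(4l^jP_\infty)$. Hence a nonzero functional on $\mathcal M$ vanishes on at most a fraction $\zeta$ of them.

Each principal minor is affine along every line in $\mathcal M$ with direction $v_iv_i^\top$, because that direction has rank one. On diagonal matrices, the $2^{m'}$ principal minors are the multilinear monomials. They are therefore linearly independent as functions on $\mathcal M$.

Put $X=\mathcal M\times\mathbb F^\times$. A view is specified by $x\in\mathcal M$, an index $i$, and $\mathbb F_2$-linear maps $\sigma,\tau:\mathbb F_2^\ell\to\mathbb F$ with $\sigma$ injective. Set
$$U(z)=\Big(x+\frac{\tau(z)}{\sigma(z)}v_iv_i^\top,\ \sigma(z)\Big).$$
For $f$ in the span of the minors, let $c(x,s)=\operatorname{Tr}_{\mathbb F/\mathbb F_2}(sf(x))$. Then $c(U(z))=\operatorname{Tr}(\sigma(z)f(x)+\tau(z)f')$, where $f'$ is the slope of $f$ on the line. This is linear in $z$. The map $f\mapsto c$ is injective because the trace pairing is nondegenerate. This proves part 2.

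Distinct nonzero $z,z'$ are linearly independent over $\mathbb F_2$. So $U(z)$ is uniform, and $P$ is the tensor product of two walks. The first adds a uniform multiple of a uniform $v_iv_i^\top$. Its eigenvalue at a character is the fraction of the $v_iv_i^\top$ annihilated by the corresponding functional. The second is the walk on the complete graph on $\mathbb F^\times$, whose nontrivial eigenvalue is $-1/(l^2-2)$. This proves part 1. ∎

**Lemma B.2.** *A codeword $c$ can be computed in polynomial time from any labeling that agrees with $a_c$ on at least $15/16$ of the views. In particular, distinct codewords have different labels on more than $1/16$ of the views.*

*Proof.* Assign to each $x$ the majority of the bits proposed by the pairs $(U,z)$ with $U(z)=x$. The resulting word $\tilde c$ is wrong on a set $S$ of density $\beta\le1/8$.

Fix distinct nonzero $z,z'$. Simultaneously replace each $\tilde c(x)$ by the majority of $\tilde c(U(z'))+\tilde c(U(z+z'))$ over the views with $U(z)=x$. The result can be wrong only if $(P\mathbf 1_S)(x)\ge1/4$. By Chebyshev's inequality, such points have density at most $64\zeta^2\beta\le\beta/4$. Repeat $O(\log|X|)$ times. ∎

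### B.2 From codewords to clusters

Let $Y=\mathcal U\times\mathbb F_2^\ell$. Define a walk $H_0$ on $Y$ as follows. From $(U,a)$, choose a uniform nonzero $z$. Then choose $(U',a',z')$ uniformly subject to
$$U'(z')=U(z),\qquad a'\cdot z'\ne a\cdot z,$$
and move to $(U',a')$. Put
$$H=(1-\mu'/\theta)J+\mu'hH_0,\qquad I_c=\{(U,a_c(U)):U\in\mathcal U\}.$$
The matrix $H$ is symmetric and non-negative, with row sums $1-\mu'$. Each $I_c$ has density $\theta$.

**Lemma B.3.** *For every $c\in\mathcal C$, the set $I=I_c$ satisfies (5).*

*Proof.* The walk never moves from $I$ to $I$. From $(U,a)\notin I$, the chosen bit $a\cdot z$ disagrees with $c$ with probability $2^{\ell-1}/h$. Only then can the walk land in $I$, and it does so with probability $2^{1-\ell}$. Thus $H_0\mathbf 1_I=\mathbf 1_{I^c}/h$, which gives the identity in (5).

For the norm bound, use uniform probability measures on $Y$ and $X\times\mathbb F_2$. Let $Tf$ be the conditional expectation of $f(U,a)$ given $(U(z),a\cdot z)$. Then $H_0=T^*FT$, where $F$ flips the bit.

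The walk $TT^*$ stays in place with probability $1/h$. Otherwise it takes a step of $P$ and draws a fresh bit, since $a\cdot z$ and $a\cdot z'$ are independent for $z\ne z'$. Hence
$$\|Tf\|^2\le\lambda\|f\|^2\quad\text{for mean-zero }f,\qquad\lambda:=1/h+\zeta.$$

The identity in (5) implies that $E$ annihilates constants on both sides. So it suffices to test $E$ on mean-zero functions $f$ and $g$ supported on $I^c$ and $I$ respectively.

Let $\tilde g(U,a)=g(U,a_c(U))$. This function has mean zero, and $\|g\|^2=\theta\|\tilde g\|^2$. The function $T\tilde g$ does not depend on the bit. The function $Tg$ equals $2\theta T\tilde g$ at $(x,c(x))$ and vanishes at $(x,c(x)+1)$. Therefore
$$\|Tg\|^2=2\theta^2\|T\tilde g\|^2\le2\theta\lambda\|g\|^2.$$
It follows that
$$|\langle f,(H-J)g\rangle|=\mu'h\,|\langle Tf,FTg\rangle|\le\mu'h\lambda\sqrt{2\theta}\,\|f\|\|g\|=\epsilon'\|f\|\|g\|.\qquad∎$$

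*Proof of part 1.* By Lemmas 6.1, B.1 and B.3, the graph $G_H$ has $n=2^{O(m)}$ vertices and at least $2^{2^m}$ clusters $C(I_c)$. Each view on which two codewords differ contributes four vertices to the symmetric difference of their clusters. By Lemma B.2, that difference has size at least $|\mathcal U|/4=\theta n/8$. With at most $2^{m-1}$ seeds, Lemma 6.2 gives expected error at least $(1-o(1))\theta/16\ge\min\{1,\kappa\}/100$. ∎

### B.3 Encoding a circuit

We reduce from satisfiability of circuits with AND and NOT gates. Express the gates as integer equations in $0/1$ variables. A NOT gate gives $u+v=1$. An AND gate with output $y$ gives $u+v=2y+y'$, where $y'$ is a new variable. Require the circuit's output to equal $1$. Solutions correspond bijectively to satisfying inputs.

Choose the least $m$ for which $2^m$ exceeds the number of variables. By Gaussian elimination, find an information set of $\mathcal C$, that is, positions whose values are free and determine the codeword. Assign distinct information positions to the variables, and require the unused ones to be zero. Call the codewords meeting all these requirements *satisfying*.

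Choose an unused position $U(z)$ and a label $a$ with $a\cdot z=1$. The vertex $w_0=(U,a)_+$ lies in $C(I_c)$ for every satisfying $c$.

**Linear tests.** Let $\chi$ be a sign vector on $Y_+\cup Y_-$ with $\chi_{w_0}=1$. Write $\bar w$ for the other copy of $w$. Define
$$\iota_y=\frac{\chi_{w_0}+\chi_{y_-}}2\in\{0,1\},\qquad\beta_{U,z}=\sum_{a:\,a\cdot z=1}\iota_{(U,a)}.$$
Impose the following equations:

- $\sum_a\iota_{(U,a)}=1$ for every $U$;
- $\beta_{U,z}=\beta_{U',z'}$ whenever $U(z)=U'(z')$;
- the requirements on the information positions, with $\beta_{U,z}$ standing for $c(U(z))$.

They hold exactly when $\iota$ is the indicator of $I_c$ for a satisfying $c$. Replace the constant $1$ by $\chi_{w_0}$. Each equation then reads $\psi(\chi)=0$, where $\psi$ is an integer-valued linear form whose coefficients have absolute sum at most $K_0=5/(2\theta)$.

Consider the forms
$$\chi_{w_0}+\tfrac12(\chi_w+\chi_{\bar w})\quad\text{and}\quad\chi_{w_0}-\psi(\chi)/j,\tag{11}$$
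over all $w$, all $\psi$ and all integers $0<|j|\le K_0$. Modify each in three steps:

1. Replace every term $-a\chi_w$ with $a>0$ by $a\chi_{\bar w}$.
2. Multiply by $\mu'$.
3. Add a non-negative multiple of $\sum_w\chi_w$ so that the coefficients sum to $2-\mu'$.

The last step is possible because $\mu'(K_0+1)<1.6<2-\mu'$. Let $\Phi$ be the resulting family of forms $\phi(\chi)=\sum_w\phi_w\chi_w$. All coefficients $\phi_w$ are non-negative.

**The graph.** Replace each $w$ by $t=N|\Phi|$ copies. Join distinct vertices that are copies of $w$ and $w'$ with weight $A^0_{ww'}/t$. For each $\phi\in\Phi$, add two test vertices. Join the first to every copy of $w$ with weight $\phi_w/t$, and the second with weight $\phi_{\bar w}/t$. The construction takes polynomial time.

**Satisfying codewords give admissible bisections.** Let $\chi$ be the sign vector of $C(I_c)$, where $c$ is satisfying. Then $\chi_{\bar w}=-\chi_w$, and so $\phi(\chi)=\mu'$ for every $\phi$. Put the copies of $C(I_c)$ and the first test vertex of each pair on one side, and everything else on the other. Each test vertex has in-degree $1$ and out-degree $1-\mu'$.

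The test edges change every other degree by at most $4|\Phi|/t=o(1)$. Their adjacency matrix has squared Frobenius norm $O(|\Phi|/t)=o(1)$. Before the diagonal is deleted, taking copies preserves the row sums and nonzero eigenvalues computed in Lemma 6.1. Since $\epsilon'<\epsilon_1$ and $\mu'>\mu$, Weyl's inequality shows that the bisection is admissible for large $N$.

**There are no other candidates.** Suppose that a bisection, with sign vector $\chi$, has $d_i^{\rm in}>d_i^{\rm out}$ everywhere. Equivalently, $\chi_i(A\chi)_i>0$ for all $i$.

If two copies $i,i'$ of one vertex had $\chi_i=1$ and $\chi_{i'}=-1$, then $(A\chi)_i\le(A\chi)_{i'}$, which is impossible. So $\chi$ defines signs on $Y_+\cup Y_-$, and we may assume $\chi_{w_0}=1$. Balance gives $t|\sum_w\chi_w|\le2|\Phi|<t$. Hence $\sum_w\chi_w=0$.

The test vertices force $\phi(\chi)\ne0$ for all $\phi$. The first family in (11) then gives $\chi_w+\chi_{\bar w}\ge0$ for every $w$. As the total is zero, $\chi_{\bar w}=-\chi_w$. The second family now excludes every possible nonzero value of every $\psi(\chi)$. Thus $\chi$ comes from a satisfying codeword, and the signs of the test vertices are forced. This proves part 2, and shows that admissible bisections correspond bijectively to satisfying inputs.

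*Proof of part 3.* Suppose the circuit has exactly one satisfying input, and let $\Omega$ be as in the theorem. By trying both $\Omega$ and its complement, we may assume that it approximates the side containing the copies of $w_0$.

Since $n\le3Nt$, we have $|\Omega\triangle C|\le0.03\,\theta Nt$. A majority vote among the copies of each $w$ therefore errs for at most $0.06\,\theta N<|\mathcal U|/16$ vertices $w$. Read a label for each view from $Y_-$, choosing arbitrarily when there is not exactly one. Lemma B.2 then recovers the codeword, and hence the satisfying input. By Valiant and Vazirani [20], finding unique satisfying inputs in polynomial time implies NP = RP. ∎

## References

[1] M.-J. Lai, D. Mckenzie. Compressive sensing for cut improvement and local clustering. arXiv:1808.05780.

[2] M.-J. Lai, Z. Shen. A compressed sensing based least squares approach to semi-supervised local cluster extraction. arXiv:2202.02904.

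[3] Z. Shen, M.-J. Lai, S. Li. Graph-based semi-supervised local clustering with few labeled nodes. arXiv:2211.11114.

[4] Z. Shen, S. H. Kang. Advancing local clustering on graphs via compressive sensing: semi-supervised and unsupervised methods. arXiv:2504.19419.

[5] Y. Bilu, A. Daniely, N. Linial, M. Saks. On the practically interesting instances of MAXCUT. arXiv:1205.4893.

[6] M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes, S.-H. Teng. Finding endogenously formed communities. arXiv:1201.4899.

[7] K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Approximation algorithms for semi-random graph partitioning problems. arXiv:1205.2234.

[8] A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali, W. Wrzos-Kaminska. On the robustness of spectral algorithms for semirandom stochastic block models. arXiv:2412.14315.

[9] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.

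[10] S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. NeurIPS 2019.

[11] P. Raghavendra, M. Yau. List decodable learning via sum of squares. SODA 2020.

[12] M. Bafna, J.-T. Hsieh, P. Kothari. Rounding large independent sets on expanders. STOC 2025.

[13] I. Dinur, S. Safra. On the hardness of approximating minimum vertex cover. Ann. of Math. 162 (2005).

[14] S. Mao. Abelian Cayley high-dimensional expanders with polylogarithmic degree. arXiv:2609.08937.

[15] L. Golowich. From Grassmannian to simplicial high-dimensional expanders. FOCS 2023.

[16] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. J. ACM 43 (1996).

[17] M. Sipser, D. Spielman. Expander codes. IEEE Trans. Inform. Theory 42 (1996).

[18] A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. J. Number Theory 61 (1996).

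[19] K. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, V. Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. IEEE Trans. Inform. Theory 47 (2001).

[20] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theoret. Comput. Sci. 47 (1986).
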